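# Time- and Event-Triggered Networks and Distributed Observers: Certified Sampling Periods Bound Mean Inter-Event Times

Claude

*Autonomous unpublished manuscript*

**Abstract**—For networks in which each channel transmits when its local error reaches a time-dependent threshold, the mean inter-event time is compared with the admissible sampling period. Suppose that periodic sampling is certified by a Lyapunov function consisting of a clock-free term and clock-weighted squared errors. Suppose also that the thresholds are multiples of one function that decays no faster than the certified rate. It is shown that the threshold rule then transmits no more often than the periodic scheme, in an explicit weighted average over the channels and up to an additive constant. Thresholds decaying at the certified exponential rate retain that rate. The network may be nonlinear, and events may be checked continuously or periodically. In particular, the Carnevale–Teel–Nešić bound on the maximum transmission interval is a lower bound on the mean inter-event time.

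For the distributed observer of Wang, Shu and Chen with a skew-symmetric leader matrix and slowly decaying thresholds, certificates are constructed. On undirected follower graphs, the mean inter-event time is at least the first period that is pathological for the given gain, minus one checking step. For constant leaders of dimension at least two, this is asymptotically sharp. On any digraph rooted at the leader, fast checking and suitable threshold levels guarantee nearly half of that period. Three examples illustrate the results.

## I. Introduction

A distributed observer lets $N$ followers reconstruct the state of a leader
$$\dot v(t)=Sv(t),\qquad v(t)\in\mathbb R^n, \tag{1}$$
by exchanging estimates over a graph [2], [3]. In a digital implementation, the exchanges are scheduled by a clock or by events. Events are used in order to communicate less, so the basic question is whether they do.

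The time-triggered side is well understood. For nonlinear networked systems, clock-dependent Lyapunov functions give explicit admissible periods [4], [5]. For distributed observers, Wang, Shu and Chen [1] determined all periods for which a convergent scalar gain exists. They found that the remaining, pathological, periods can fill whole intervals.

On the event-triggered side, the simplest decentralized rule transmits when a local error exceeds a decaying threshold [1], [6]. The guarantees in those papers concern the smallest inter-event time, and they can lie far below the admissible period. On a path of $N$ followers, the bound of [1, Theorem 3] is $O(N^{-5/2})$, although the admissible period stays bounded away from zero. Such bounds leave open the possibility that the rule transmits far more often than a clock. Other designs change the rule by adding waiting times or dynamic variables [7]–[9].

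The lack of guarantees against periodic sampling is noted in the survey [10]. Favorable comparisons are known for stochastic linear loops [11], [12]. They can fail in large stochastic networks [13], and there is a negative result for $\ell_2$ gains [14]. For deterministic linear loops, mean inter-event times have been analyzed in the plane [15] and computed for individual systems from finite abstractions [16].

This paper shows that the sampling problem and the inter-event problem are governed by the same Lyapunov function. The contributions are the following.

1. A sampling certificate of the standard form (Assumption 2) bounds the weighted number of threshold events by the number of periodic transmissions, with no loss factor (Theorem 1). The thresholds must share a profile that decays no faster than the certified rate. The same argument gives a trade-off for a single channel with a relative threshold (Theorem 2).
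2. For the observer of [1] with a skew-symmetric $S$, a normal graph matrix and slow thresholds, the mean inter-event step is at least the longest convergent common broadcast period (Theorem 4). This is sharp up to the checking step for constant leaders with $n\ge2$ and suitable steps (Theorem 6).
3. For the same leaders on any rooted digraph, fast checking and suitably scaled slow thresholds bound the total broadcast rate by nearly the gain times the number of links (Theorem 5).

Section II formulates the problem. Section III proves the general results, and Section IV applies them to distributed observers. Section V contains examples, and Section VI concludes.

**Notation:** $\mathbb N=\{0,1,\dots\}$, $\mathrm j$ is the imaginary unit, and $\mathbf 1$ is the all-ones vector. The symbols $\|\cdot\|$, $\otimes$ and $\succeq$ denote the 2-norm, the Kronecker product and the semidefinite order. We use the convention $\infty\cdot0=0$.

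## II. Objective Formulation

### A. Graph theory

Vertex $0$ is the leader and vertices $1,\dots,N$ are the followers. Follower $i$ listens to a set $\mathcal N_i$ of $d_i$ other vertices. The matrix $H\in\mathbb R^{N\times N}$ has $H_{ii}=d_i$, $H_{ij}=-1$ for $j\in\mathcal N_i\setminus\{0\}$, and zeros elsewhere. Thus $\operatorname{tr}H$ is the number of links.

**Assumption 1.** Every follower is reachable from the leader.

Under this assumption $H$ is a nonsingular M-matrix. Its eigenvalues $\lambda_i$ have positive real parts [2], and $H^{-1}$ is entrywise nonnegative.

### B. Mixed time- and event-triggered observers

Let $\mu>0$, $h>0$ and $t_k=kh$. The observer of [1] is
$$\dot\eta_i(t)=S\eta_i(t)+\mu\sum_{j\in\mathcal N_i}\big(\hat\eta_j(t_k)-\hat\eta_i(t_k)\big),\qquad t\in[t_k,t_{k+1}), \tag{2}$$
with $\hat\eta_0=v$, $\hat\eta_i(0)=\eta_i(0)$ and $\hat\eta_i(t_{k+1}^-)=\mathrm e^{Sh}\hat\eta_i(t_k)$. Follower $i$ broadcasts at $t_k$, and $\hat\eta_i(t_k)$ is reset to $\eta_i(t_k)$, when
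$$\|\eta_i(t_k)-\hat\eta_i(t_k^-)\|>\sigma_if(t_k). \tag{3}$$
Otherwise $\hat\eta_i(t_k)=\hat\eta_i(t_k^-)$. Here $\sigma_i>0$, and the profile $f$ is common to all followers.

Stack the errors $x_i=\eta_i-v$ and $e_i=\eta_i-\hat\eta_i$, and define the commuting matrices
$$A=I_N\otimes\mathrm e^{Sh},\qquad G=\mu H\otimes\int_0^h\mathrm e^{-Ss}ds .$$
Integrating (2) gives the errors one step later, before any broadcast:
$$x^+=A\big(x-G(x-e)\big),\qquad e^+=A\big(e-G(x-e)\big). \tag{4}$$
A broadcast sets $e_i$ to zero and leaves $x$ unchanged.

The purely time-triggered observer with period $T$ has $h=T$ and broadcasts at every step. We call $T$ *pathological for the gain $\mu$* if its error fails to converge to zero for some initial state. The smallest such period is denoted by $T^\star$. In [1] the gain is free, and a period is called pathological when it is pathological for every gain.

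### C. General networks

The main theorem uses little of this structure. Consider a state $\xi$ in a Euclidean space and $N$ channels. Between transmissions, $\xi$ follows continuous arcs from a given family, such as the solutions of a differential equation. A transmission on channel $i$ replaces $\xi$ by $R_i(\xi)$, and simultaneous transmissions are executed one after another. A continuous function $W_i(\xi)\ge0$ measures the error of channel $i$.

Events are checked on $\mathbb T=h\mathbb N$. We also allow $h=0$, which means $\mathbb T=[0,\infty)$. A trajectory is *event-triggered* if the following two conditions hold.

- **(E1)** Channel $i$ transmits only at times $t\in\mathbb T$, and only from states with $W_i(\xi)\ge\sigma_if(t)$.
- **(E2)** After the transmissions at any $t\in\mathbb T$, one has $W_i(\xi)\le\sigma_if(t)$ for all $i$, with strict inequality if $h=0$.

Rule (3) is the case $\xi=(x,e)$, $W_i=\|e_i\|$. We write $\xi_0$ for the initial state, $\xi(t)$ for the state after the transmissions at $t$, and $K_i(t)$ for the number of transmissions of channel $i$ in $[0,t]$. For a trajectory defined for all times, the *mean inter-event time* is
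$$\bar T=\liminf_{t\to\infty}\frac{t\sum_i\sigma_i^2}{\sum_i\sigma_i^2K_i(t)} .$$
With equal thresholds, the quotient is $Nt$ divided by the total number of transmissions.

For $\alpha\ge0$, let $\mathcal F_\alpha$ be the set of positive continuous functions $f$ such that $\mathrm e^{\alpha t}f(t)$ is nondecreasing. It contains the positive constants, $\mathrm e^{-\alpha t}$ and $1/(1+\alpha t)$.

The objective is to bound the counts $K_i$ using only information about periodic sampling. That information takes the following form.

**Assumption 2 (sampling certificate).** There are a rate $\alpha\ge0$, positive periods $T_i\in\mathbb T$, and a function
$$U(\xi,\tau)=V(\xi)+\sum_{i=1}^N\phi_i(\tau_i)W_i(\xi)^2,\qquad \tau_i\in\mathbb T_i:=\mathbb T\cap[0,T_i],$$
with $V$ and $\phi_i$ continuous and nonnegative. If $h>0$, the value $\phi_i(0)=\infty$ is allowed. The following conditions hold.

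- **(C1)** Along every arc without transmissions on $[t,t+s]$, where $t,s\in\mathbb T$, and for every $\tau$ with $\tau_i,\tau_i+s\in\mathbb T_i$ for all $i$,
$$U(\xi(t+s),\tau+s\mathbf 1)\le\mathrm e^{-2\alpha s}U(\xi(t),\tau).$$
- **(C2)** If $\tau_i=T_i$, and $\tau'$ is $\tau$ with its $i$th entry set to zero, then $U(R_i(\xi),\tau')\le U(\xi,\tau)$.
- **(C3)** The numbers
$$\kappa_i=\inf_{s\in\mathbb T_i,\ s<T_i}\frac{\phi_i(s)-\phi_i(T_i)}{T_i-s}$$
are positive and finite.

If each channel transmits with period $T_i$, and $\tau_i$ is the time since its last transmission, then (C1) and (C2) make $U$ decay at least as fast as $\mathrm e^{-2\alpha t}$. This is the form of Lyapunov function used in [4], [5].

### D. Technical lemmas

The following lemmas are proved in Appendices A and B. The first is a fixed-gain version of the eigenvalue computation in [1].

**Lemma 1.** Let Assumption 1 hold, and let the eigenvalues of $S$ be $\mathrm j\omega_q$ with $\omega_q$ real.

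1. With the limiting value used when $\omega_q=0$,
$$T^\star=\min_{i,q}\frac{2}{|\omega_q|}\arctan\frac{|\omega_q|\operatorname{Re}\lambda_i}{\mu|\lambda_i|^2+|\omega_q\operatorname{Im}\lambda_i|}\le\frac{2N}{\mu\operatorname{tr}H}. \tag{5}$$
2. Let $h<T^\star$, and let $m^\star$ be the minimum of $2\operatorname{Re}(1/g)$ over the eigenvalues $g$ of $G$. Observer (2) with simultaneous broadcasts every $m$ steps converges if and only if $m<m^\star$. Moreover, $mh<T^\star$ implies $m<m^\star$.

**Lemma 2.** Under Assumption 1, there is a positive vector $p$ with $p^TH\ge0$ entrywise. For any such $p$, the matrices $P_0=\operatorname{diag}(p_i)$ and $D=\operatorname{diag}(d_i)$ satisfy
$$P_0H+H^TP_0\succeq H^TP_0D^{-1}H .$$

## III. Sampling Certificates and Inter-Event Times

### A. Time-dependent thresholds

**Theorem 1.** Under Assumption 2, let $f\in\mathcal F_\alpha$, $\sigma_i>0$ and $c_i=\kappa_i\sigma_i^2$. Every event-triggered trajectory satisfies
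$$\frac{V(\xi(t))}{f(t)^2}+\sum_{i=1}^Nc_i\big(T_iK_i(t)-t\big)\le C,\qquad t\in\mathbb T, \tag{6}$$
where $C$ is finite and depends on the trajectory only through $\xi_0$. If all $W_i(\xi_0)=0$, one can take $C=V(\xi_0)/f(0)^2$. Furthermore:

1. (Communication) If $N=1$, or more generally if $\kappa_iT_i\sigma_i^2$ is the same for all $i$, then
$$\sum_iK_i(t)\le\sum_i\frac{t}{T_i}+O(1).$$
2. (Convergence) On $\mathbb T$, $V(\xi(t))=O\big((1+t)f(t)^2\big)$. If $f\in\mathcal F_{\alpha'}$ for some $\alpha'<\alpha$, then $V(\xi(t))=O(f(t)^2)$.

*Proof:* Condition (C1) holds for every clock value, and not only for the time actually elapsed. We may therefore choose the clocks to minimize a cost. Define
$$\Phi(t,\xi)=\min_{\tau}\Big[\frac{U(\xi,\tau)}{f(t)^2}+\sum_ic_i\tau_i\Big]. \tag{7}$$
The minimum over $\prod_i\mathbb T_i$ is attained and finite, and $\Phi\ge V/f^2$. We call a minimizer a *virtual clock*.

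**Step 1. The virtual clock expires at the threshold.** Put $w_i=W_i(\xi)/f(t)$. The minimization separates over the channels, with costs $J_i(s)=\phi_i(s)w_i^2+c_is$. For $s<T_i$,
$$J_i(s)-J_i(T_i)=(T_i-s)\Big[\frac{\phi_i(s)-\phi_i(T_i)}{T_i-s}\,w_i^2-\kappa_i\sigma_i^2\Big].$$
There are three cases.

- If $w_i\ge\sigma_i$, the bracket is nonnegative for all $s$, so $T_i$ is a minimizer.
- If $w_i<\sigma_i$, the bracket is negative for some $s$, so every minimizer is below $T_i$.
- If $w_i=\sigma_i$ and $h>0$, the infimum in (C3) is attained, so some $s<T_i$ is also a minimizer.

**Step 2. Transmissions.** Suppose that channel $i$ transmits from the state $\xi$. By (E1) and Step 1, there is a virtual clock $\tau$ with $\tau_i=T_i$. Using the vector $\tau'$ of (C2) as a competitor in (7) gives
$$\Phi(t,R_i(\xi))\le\Phi(t,\xi)-c_iT_i . \tag{8}$$

**Step 3. Motion between transmissions.** Let $t\in\mathbb T$. By (E2) and Step 1, the state $\xi(t)$ has a virtual clock $\tau$ with $\tau_i<T_i$ for all $i$. Take $s=h$ if $h>0$, and any sufficiently small $s>0$ if $h=0$. Then $\tau+s\mathbf 1$ is a competitor at time $t+s$. By (C1) and $f(t+s)\ge\mathrm e^{-\alpha s}f(t)$,
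$$\Phi\big(t+s,\xi((t+s)^-)\big)\le\Phi(t,\xi(t))+s\sum_ic_i . \tag{9}$$
For $h=0$, the function $\Phi(t,\xi(t))-t\sum_ic_i$ is continuous between transmissions. By (9), its upper right derivative is everywhere nonpositive, so it is nonincreasing there.

**Step 4. Summation.** Adding (8) and (9) along the trajectory gives (6) with $C=\Phi(0,\xi_0)$. If all $W_i(\xi_0)=0$, the choice $\tau=0$ gives the stated constant. Statement 1 and the first part of statement 2 follow from (6).

Finally, let $f\in\mathcal F_{\alpha'}$ and $b=2(\alpha-\alpha')>0$. At a virtual clock, $U/f^2\ge\Phi-\sum_ic_iT_i$. Hence the increment of $\Phi$ in Step 3 is at most
$$-(1-\mathrm e^{-bs})\Big(\Phi-\sum_ic_iT_i\Big)+s\sum_ic_i .$$
Thus $\Phi$ cannot increase while it is above a fixed level. Together with (8) and (9), this shows that $\Phi$ is bounded. $\square$

**Remark 1.** The virtual clock appears only in the proof. The triggering rule has no timer and does not use $T_i$. The argument applies after any finite number of transmissions, so it also excludes Zeno behavior when $h=0$. It can be started at any checking instant. The asymptotic conclusions of this paper therefore need $\mathrm e^{\alpha t}f(t)$ to be nondecreasing only for large $t$, which covers $f(t)=(1+t)^{-a}$ whenever $\alpha>0$.

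**Remark 2.** Formula (7) is a Legendre transform in the clock variable, as in the passage from Hamilton's to Maupertuis' principle in mechanics. Assigning a price to transmissions is standard in stochastic event-triggered control; see the discussion in [13]. A related effect is known for normalized gradient descent, whose effective step sizes settle around the stability limit [17].

### B. Nonlinear and linear networks

The hypotheses of the next corollary are multichannel, exponential versions of those in [4]. For $\alpha=0$, the integral in (10) is the maximum allowable transmission interval obtained there. Its limit as $\varrho_i\to0$ is the sampling period of [5].

**Corollary 1.** Let $V\ge0$ be continuous, and let $V$ and $W_i$ be absolutely continuous along arcs. Suppose that, almost everywhere along each arc,
$$\dot W_i\le\ell_iW_i+Y_i,\qquad \dot V\le-2\alpha V+\sum_i(\gamma_i^2W_i^2-Y_i^2)$$
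for some signals $Y_i$ and constants $\gamma_i>0$, $\ell_i\ge-\alpha$. Suppose that $R_i$ leaves $V$ and $W_j$, $j\ne i$, unchanged, and that $W_i(R_i(\xi))\le\varrho_iW_i(\xi)$ with $0<\varrho_i<1$. Then Theorem 1 applies to all positive $T_i\in\mathbb T$ with
$$T_i\le\int_{\varrho_i}^{1/\varrho_i}\frac{d\varphi}{\gamma_i\varphi^2+2(\ell_i+\alpha)\varphi+\gamma_i}. \tag{10}$$

*Proof:* As in [4], solve $\dot\varphi_i=-\gamma_i\varphi_i^2-2(\ell_i+\alpha)\varphi_i-\gamma_i$ with $\varphi_i(0)=1/\varrho_i$, and put $\phi_i=\gamma_i\varphi_i$. By (10), $\varphi_i\ge\varrho_i$ on $[0,T_i]$. Hence $\phi_i(0)\varrho_i^2\le\phi_i(T_i)$, which gives (C2). Since $\dot\phi_i\le-\gamma_i^2$, condition (C3) holds. For any running clock in $[0,T_i]$,
$$\frac{d}{dt}(\phi_iW_i^2)\le-2\alpha\phi_iW_i^2-\gamma_i^2W_i^2+Y_i^2-(\phi_iW_i-Y_i)^2 .$$
Adding the inequality for $V$ gives $\dot U\le-2\alpha U$, and hence (C1). $\square$

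Every stable linear network has such a certificate. This includes linear time-invariant distributed observers for jointly observable plants.

**Corollary 2.** Suppose that $\dot x=\mathcal Ax+\mathcal Be$ and $\dot e=\mathcal Cx+\mathcal De$ between transmissions. Let $R_i$ set the block $e_i$ to zero, and let $W_i=\|e_i\|$. Suppose that $\mathcal A+\alpha I$ is Hurwitz, and let $\gamma_0$ be the $H_\infty$ norm of
$$\mathcal C(sI-\mathcal A-\alpha I)^{-1}\mathcal B+\mathcal D+\alpha I .$$
Then $\bar T\ge\pi/(2\gamma_0)-h$ for all $f\in\mathcal F_\alpha$, all $\sigma_i>0$ and all initial states.

*Proof:* Take $\ell_i=-\alpha$, $Y_i=\|\dot e_i+\alpha e_i\|$ and $\gamma_i=\gamma>\gamma_0$. The bounded real lemma provides a positive definite quadratic $V(x)$ as required in Corollary 1. Any common $\varrho\in(0,1)$ is allowed, and the integral in (10) tends to $\pi/(2\gamma)$ as $\varrho\to0$. Thus every positive $T\in\mathbb T$ below $\pi/(2\gamma_0)$ is certified, with equal $\kappa_i$. By (6), $\bar T\ge T$. $\square$

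The constant $\pi/2$ is the one in Mirkin's small-gain condition for sampled-data stability [18].

### C. Relative thresholds

A relative threshold does not prescribe the convergence rate. The next theorem shows that such a rule can exceed the periodic transmission rate only if $V$ falls faster than certified.

**Theorem 2.** Let Assumption 2 hold with $N=1$, and omit the channel index. Replace $\sigma f(t)$ in (E1) and (E2) by $\sigma\sqrt{V(\xi)}$. There is $c>0$ such that every event-triggered trajectory along which $V>0$ satisfies
$$\ln V(\xi(t))+2\alpha t+c\big(TK(t)-t\big)\le C,\qquad t\in\mathbb T,$$
with $C$ depending on $\xi_0$. In particular, $\liminf_{t\to\infty}t^{-1}\ln V(\xi(t))\ge-2\alpha$ implies $\bar T\ge T$.

*Proof:* Put $w=W/\sqrt V$. Then $U(\xi,s)/U(\xi,T)=1+y(s,w)$, where
$$y(s,w)=\frac{(\phi(s)-\phi(T))w^2}{1+\phi(T)w^2}.$$
Let $c=\inf_{s<T}\ln(1+y(s,\sigma))/(T-s)$, which is positive and finite by (C3). Define $\Phi(\xi)=\min_s[\ln U(\xi,s)+cs]$.

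Since $y$ increases with $w$, the value $T$ is a minimizer when $w\ge\sigma$. If $h>0$ and $w\le\sigma$, a point $s<T$ attaining $c$ does at least as well as $T$. If $h=0$ and $w<\sigma$, then $y(s,w)=\theta y(s,\sigma)$ with $\theta<1$ independent of $s$. The ratio $\ln(1+\theta y)/\ln(1+y)$ has supremum less than one on bounded sets of positive $y$, so some $s<T$ does better than $T$.

Steps 2 and 3 of the proof of Theorem 1 now apply. Each transmission lowers $\Phi$ by at least $cT$, and motion for a time $s$ changes it by at most $(c-2\alpha)s$. Since $\Phi\ge\ln V$, summation proves the claim. $\square$

## IV. Inter-Event Analysis of Distributed Observers

### A. A certificate for the observer

The certificates of Corollary 1 are conservative in general. For (2), we use the clock term $(T-\tau)\|e_i\|^2/\tau$ instead. It is the lower bound given by Jensen's inequality for the integral term in Fridman's functional [19].

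**Theorem 3.** Consider (2)–(3) with any $S$. Let $P=\operatorname{diag}(p_i)\otimes I_n$ and $M=\operatorname{diag}(M_i)\otimes I_n$ be positive definite, and let $\delta>0$ satisfy
$$PG+G^TP\succeq G^TPMG+\delta P . \tag{11}$$
For $\alpha\ge0$, put $\epsilon=\mathrm e^{(2\alpha+\|S+S^T\|)h}-1$. Suppose that $\epsilon<\delta$ and that the integers $m_i\ge2$ satisfy
$$\frac1{m_i}\ge\frac1{M_i}+\Delta,\qquad \Delta=\frac{\epsilon\delta}{\delta-\epsilon}. \tag{12}$$
Then Assumption 2 holds with $V=x^TPx$ and $T_i=m_ih$. For all $f\in\mathcal F_\alpha$ and $k\in\mathbb N$,
$$\frac{x(t_k)^TPx(t_k)}{f(t_k)^2}+\sum_i\frac{p_i\sigma_i^2}{m_i-1}\big(m_iK_i(t_k)-k\big)\le\frac{x(0)^TPx(0)}{f(0)^2}. \tag{13}$$

*Proof:* Take $\phi_i(jh)=p_i(m_i/j-1)$, with $\phi_i(0)=\infty$. Condition (C2) holds because a broadcast sets $e_i=0$. Condition (C3) holds with $\kappa_i=p_i/((m_i-1)h)$. It remains to verify (C1) for one step, after which (13) is (6).

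Put $\hat x=x-e$ and $E=x^TPx-e^TPe=\hat x^TP\hat x+2\hat x^TPe$. For $\tau_i=j_ih$,
$$U=E+\sum_ip_i\frac{m_i}{j_i}\|e_i\|^2 .$$
Let
$$B=\mathrm e^{\alpha h}A,\qquad Q=B^TB,\qquad z=-GB\hat x,\qquad y=Be+z .$$
By (4), $\mathrm e^{\alpha h}e^+=y$ and $\mathrm e^{\alpha h}\hat x^+=B\hat x$. Applying (11) to the vector $B\hat x$ gives
$$2(B\hat x)^TPz\le-z^TPMz-\delta\,\hat x^TPQ\hat x .$$
Therefore
$$\mathrm e^{2\alpha h}E^+-E\le-\hat x^TP\big(I-(1-\delta)Q\big)\hat x+2\hat x^TP(Q-I)e-z^TPMz .$$

The symmetric matrices $P$ and $Q$ commute, and each eigenvalue $q$ of $Q$ lies in $[(1+\epsilon)^{-1},1+\epsilon]$. Hence $1-(1-\delta)q\ge q(\delta-\epsilon)$ and $(q-1)^2\le q\epsilon^2$. Completing the square in a common eigenbasis yields
$$\mathrm e^{2\alpha h}E^+-E\le\nu\,e^TPe-z^TPMz,\qquad \nu=\frac{\epsilon^2}{\delta-\epsilon}=\Delta-\epsilon .$$
It thus suffices to prove, for each $i$ and $0\le j<m_i$, that
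$$\frac{m_i}{j+1}\|y_i\|^2\le\Big(\frac{m_i}{j}-\nu\Big)\|e_i\|^2+M_i\|z_i\|^2 . \tag{14}$$

**Case 1. $j=0$:** The right side is infinite unless $e_i=0$. In that case $y_i=z_i$, and (14) follows from $m_i\le M_i$.

**Case 2. $j\ge1$:** Put $b=j/m_i$, so that $b\le1-1/m_i\le1-\Delta$. Since $\|y_i\|\le\sqrt{1+\epsilon}\,\|e_i\|+\|z_i\|$, the Cauchy–Schwarz inequality gives
$$\|y_i\|^2\le\Big[\frac{(1+\epsilon)b}{1-\nu b}+\frac1{M_i}\Big]\Big[\Big(\frac1b-\nu\Big)\|e_i\|^2+M_i\|z_i\|^2\Big].$$
Because $b(1+\Delta)\le1$,
$$\frac{(1+\epsilon)b}{1-\nu b}-b=\frac{b(\epsilon+\nu b)}{1-\nu b}\le\frac{b\Delta}{1-b\Delta}\le\Delta .$$
By (12), the first bracket is at most $(j+1)/m_i$, which proves (14). $\square$

### B. The first pathological sampling period

When $H$ is normal, and in particular when the follower graph is undirected, this certificate reaches the true sampling limit.

**Theorem 4.** Under Assumption 1, let $H$ be normal, $S^T=-S$ and $h<T^\star/2$. Let $m$ be the largest integer such that (2) converges with simultaneous broadcasts every $m$ steps. There is $\alpha_0>0$ such that, for all $f\in\mathcal F_{\alpha_0}$, all $\sigma_i>0$ and all initial states, $x(t_k)=O(f(t_k))$ and
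$$\bar T\ \ge\ mh\ \ge\ T^\star-h . \tag{15}$$
The same holds for any $S$ with spectrum on the imaginary axis, if the norm in (3) is the Euclidean norm in a suitable basis.

*Proof:* By Lemma 1, $m$ is the largest integer below $m^\star$, and it is at least the largest integer below $T^\star/h$. Thus $m\ge2$ and $mh\ge T^\star-h$.

Choose $M_0\in(m,m^\star)$. The matrix $G$ is normal, so $G+G^T-M_0G^TG$ has the eigenvalues
$$|g|^2\big(2\operatorname{Re}(1/g)-M_0\big)>0 .$$
Hence (11) holds strictly with $P=I$, $M=M_0I$ and some $\delta>0$. Since $\Delta\to0$ as $\alpha\to0$, condition (12) holds strictly with $m_i=m$ for some $\alpha>0$.

Take $\alpha_0=\alpha/2$. By (13), $\sum_i\sigma_i^2(mK_i(t_k)-k)$ is bounded above, which gives $\bar T\ge mh$. Statement 2 of Theorem 1 gives the error bound.

If the spectrum of $S$ is imaginary, a scaled real Jordan basis makes $S$ arbitrarily close to a fixed skew-symmetric matrix with the same spectrum. The strict inequalities (11) and (12) persist under this perturbation, and $m^\star$ and $T^\star$ are unchanged. $\square$

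**Remark 3.** Theorem 3 also quantifies the price of fast thresholds. Let $H$ be normal and $S^T=-S$. Suppose that broadcasting every $m_0$ steps contracts the error by the factor $\rho=\|I-m_0G\|\in(0,1)$. Then (11) holds with $P=I$, $M=m_0I$ and $\delta=(1-\rho^2)/m_0$. For $\theta\in(0,1)$, take $f(t)=\mathrm e^{-\alpha t}$ with $\alpha=\ln(1+\theta\delta)/(2h)$. This gives
$$\bar T\ge h\left\lfloor\frac{m_0}{1+\theta(1-\rho^2)/(1-\theta)}\right\rfloor .$$
The ratio of $\alpha$ to the periodic rate $-\ln\rho/(m_0h)$ tends to $\theta$ as $\rho\to1$. Slowly converging networks can therefore nearly match the periodic scheme in speed and in communication at once.

### C. Arbitrary digraphs

**Theorem 5.** Under Assumption 1, let $S^T=-S$, let $p$ be as in Lemma 2, and take $\sigma_i=\sigma/\sqrt{p_i}$ with $\sigma>0$. For every $\zeta>0$ there are $h_0,\alpha_0>0$ with the following property. If $0<h<h_0$ and $f\in\mathcal F_{\alpha_0}$, then every trajectory satisfies $x(t_k)=O(f(t_k))$ and
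$$\limsup_{t\to\infty}\frac1t\sum_iK_i(t)\le(1+\zeta)\,\mu\operatorname{tr}H\le(1+\zeta)\frac{2N}{T^\star}. \tag{16}$$
If the follower graph is balanced, one may take $p=\mathbf 1$, so that the thresholds are equal.

*Proof:* Choose $\theta\in(0,1)$ with $\theta^{-2}<1+\zeta$, and put
$$M_i=\frac{\theta}{\mu hd_i},\qquad m_i=\lfloor\theta M_i\rfloor .$$
As $h\to0$, we have $G/h\to\mu H\otimes I_n$. Therefore
$$\frac{PG+G^TP-G^TPMG}{h}\to\mu\big(P_0H+H^TP_0-\theta H^TP_0D^{-1}H\big)\otimes I_n .$$
The limit is positive definite by Lemma 2 and the invertibility of $H$. For small $h$, it follows that $m_i\ge2$ and that (11) holds with $\delta=\delta_0h$, where $\delta_0>0$ is fixed.

If $\alpha\le\delta_0/8$ and $2\alpha h\le1$, then $\epsilon\le4\alpha h\le\delta/2$, and so $\Delta\le8\alpha h$. On the other hand,
$$\frac1{m_i}-\frac1{M_i}\ge\mu hd_i(\theta^{-2}-\theta^{-1}).$$
Thus (12) holds for some $\alpha>0$ and all small $h$. Take $\alpha_0=\alpha/2$. The error bound follows from Theorem 1.

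Since $p_i\sigma_i^2=\sigma^2$, inequality (13) bounds the left side of (16) by $\sum_i1/((m_i-1)h)$. This sum tends to $\theta^{-2}\mu\operatorname{tr}H$ as $h\to0$. The second inequality in (16) follows from (5). Finally, a balanced follower graph satisfies $\mathbf 1^TH\ge0$. $\square$

### D. Sharpness

The next theorem applies to a sequence of intervals of checking steps that accumulates at zero. It shows that $T^\star$ in (15) cannot be replaced by a larger constant.

**Theorem 6.** Under Assumption 1, let $S=0$ and $n\ge2$. Suppose that, for an integer $m\ge2$,
$$\frac{2m^2-2}{2m-1}<\frac{T^\star}{h}<\frac{2m^2+2m}{2m+1}. \tag{17}$$
Then there are $\sigma_i>0$ and $\alpha>0$ such that, for every nonincreasing $f\in\mathcal F_\alpha$, some trajectory has $\bar T<T^\star+h$.

*Proof:* Here $m^\star=T^\star/h\in(m,m+1)$. Let $g=\mu h\lambda$ attain $m^\star$, and let $H\psi=\lambda\psi$ with $\psi\ne0$. Then $2\operatorname{Re}g=m^\star|g|^2$, so $|g|\le2/m^\star$. The numbers $\rho_s=|1-sg|$ satisfy $\rho_s^2=1+|g|^2s(s-m^\star)$. By (17),
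$$\frac m{m+1}<\frac{2m}{m^\star}-1\le\rho_m<1<\rho_{m+1}\le\frac{2m+2}{m^\star}-1<\frac m{m-1}.$$
Choose $q=\mathrm e^{-\alpha h}<1$ with $\rho_m\le q^m$ and $\rho_{m+1}\le q^{2m}m/(m-1)$.

Identify a plane in $\mathbb R^n$ with $\mathbb C$. Take $\sigma_i=|\psi_i|$ whenever $\psi_i\ne0$, and start from $x=z\psi$, $e=0$. After $s$ steps without a broadcast,
$$x=(1-sg)z\psi,\qquad \|e_i\|=s|gz||\psi_i| .$$
Hence the followers with $\psi_i\ne0$ always broadcast together, and the others never broadcast.

Let $u=|gz|/f(t)$ at the initial time or at a broadcast. Suppose that $u$ lies in the nonempty interval
$$\mathcal I=\Big(\frac1{m+1},\ \frac{q^{m-1}}{m-1}\Big].$$
The next broadcast occurs at the first $s$ with $su>\chi_s$, where $\chi_s=f(t+sh)/f(t)\in[q^s,1]$. Thus $s\in\{m,m+1\}$, and the next value of $u$ is $u'=\rho_su/\chi_s$.

**Case 1. $s=m$:** Then $mu>\chi_m$, so $1/(m+1)<\rho_m/m<u'\le u$.

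**Case 2. $s=m+1$:** Then $mu\le1$, so $u\le u'\le\rho_{m+1}/(mq^{m+1})\le q^{m-1}/(m-1)$.

The interval $\mathcal I$ is therefore invariant. Starting in it, every inter-event time is at most $(m+1)h<T^\star+h$. Choosing the remaining $\sigma_i$ small enough gives $\bar T<T^\star+h$. $\square$

## V. Examples

All examples have $S=0$ and equal thresholds. In the first two, the step and the profile are chosen as in Theorems 4 and 5.

### A. Example 1: Path and star

Consider an undirected path with one end linked to the leader. Its largest eigenvalue satisfies $\lambda_{\max}<4$, so Theorem 4 gives $\bar T>1/(2\mu)-h$ for every $N$. The asymptotic bound of [1, Theorem 3], which concerns individual inter-event times, is at most $\lambda_{\min}/(\mu\lambda_{\max}^2\sqrt N)=O(N^{-5/2})$.

Next consider an undirected star whose center is linked to the leader. Here $\lambda_{\max}\ge N$ and $\operatorname{tr}H=2N-1$. Any convergent common period needs more than $\mu N^2/2$ broadcasts per unit time. By Theorem 5, rule (3) uses at most $(1+\zeta)\mu(2N-1)$ in the long run.

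### B. Example 2: Directed ring

Consider a directed ring of even length $N$ with one follower linked to the leader. Then $\det(H-\lambda I)=(2-\lambda)(1-\lambda)^{N-1}-1$ has a root larger than $2$. Any convergent common period therefore needs more than $\mu N$ broadcasts per unit time. Theorem 5 gives at most $(1+\zeta)\mu(N+1)$, so almost none of the factor two in (16) is lost on long rings.

### C. Example 3: Normality cannot be dropped from Theorem 4

Take $n=1$, $\mu h=1/12$ and thresholds equal to one. Arrange the followers in three layers.

- The first layer has two followers, which listen to the leader.
- The second has four, which listen to the leader and to the first layer.
- The third has $L$, which listen to the second layer.

The eigenvalues of $H$ are $1$, $3$ and $4$, so $T^\star=6h$.

Give the layers the initial errors $0$, $a$ and $-2a$, with $a=0.55$. The first layer stays silent. The second moves by $-a/4$ per step and first broadcasts at step $8$, with error $-a$. The third moves by $a$ per step and broadcasts at step $2$, with error $0$. It then moves by $a/3$ per step and broadcasts at step $8$, with error $2a$.

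The motion now repeats with all signs reversed, so
$$\bar T=\frac{8(L+6)}{2L+4}\,h .$$
For $L>14$, this is smaller than $T^\star-h=5h$.

## VI. Conclusions

A clock-dependent Lyapunov function that certifies sampling periods has been shown to bound the communication of the plain threshold rule by that of periodic sampling. The proof replaces the elapsed time by a virtual clock that expires at the threshold. For distributed observers with normal graph matrices, skew-symmetric leader matrices and slow thresholds, the mean inter-event time reaches the first pathological sampling period, up to one checking step.

The bounds are averages over time and over channels. They do not apply to each inter-event time or to each follower. For exponentially unstable leaders, or for a prescribed positive decay rate, the comparison is with a certified period. Whether it also holds with the true sampling limit on undirected graphs is not settled here.

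## Appendix A

*Proof of Lemma 1:* By (4), simultaneous broadcasts every $m$ steps give $x(t_{k+m})=A^m(I-mG)x(t_k)$. Triangularizing $H$ and $S$ shows that the eigenvalues of this matrix have moduli $|1-mg|$, where
$$g=\mu\lambda_i\int_0^h\mathrm e^{-\mathrm j\omega_qs}ds .$$
For $g\neq0$, the inequality $|1-mg|<1$ is equivalent to $m<2\operatorname{Re}(1/g)$.

For $0<|\omega_q|h<2\pi$, the reciprocal of the integral is $\frac{\omega_q}2\big(\cot\frac{\omega_qh}2+\mathrm j\big)$. Both signs of $\omega_q$ occur, and the smaller of the two values of $2\operatorname{Re}(1/g)$ is
$$r_{iq}(h)=\frac{|\omega_q|}{\mu|\lambda_i|^2}\Big(\operatorname{Re}\lambda_i\cot\frac{|\omega_q|h}2-|\operatorname{Im}\lambda_i|\Big).$$
For $\omega_q=0$, the value is $r_{iq}(h)=2\operatorname{Re}\lambda_i/(\mu|\lambda_i|^2h)$.

The function $r_{iq}$ decreases from $+\infty$. It reaches one at the corresponding term of the minimum in (5), which is below $\pi/|\omega_q|$. Taking $m=1$ proves the formula for $T^\star$. Each term is at most $2/(\mu\operatorname{Re}\lambda_i)$, and some eigenvalue has $\operatorname{Re}\lambda_i\ge\operatorname{tr}H/N$. This gives the inequality in (5).

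If $h<T^\star$, no $g$ vanishes, so convergence is equivalent to $m<m^\star$. Finally, $\tan(ma)\ge m\tan a$ for $0<ma<\pi/2$. Hence $mh<T^\star$ implies $r_{iq}(h)\ge m\,r_{iq}(mh)>m$ for all $i$ and $q$. $\square$

## Appendix B

*Proof of Lemma 2:* The vector $p=H^{-T}\mathbf 1$ is positive and satisfies $p^TH\ge0$. For $y\in\mathbb R^N$, put $y_0=0$ and $\bar y_i=d_i^{-1}\sum_{j\in\mathcal N_i}y_j$. Then $(Hy)_i=d_i(y_i-\bar y_i)$, and Jensen's inequality gives
$$2y_i(Hy)_i=\frac{(Hy)_i^2}{d_i}+d_i(y_i^2-\bar y_i^2)\ge\frac{(Hy)_i^2}{d_i}+\sum_{j=1}^NH_{ij}y_j^2 .$$
Multiply by $p_i$, sum over $i$, and use $p^TH\ge0$. $\square$
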